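# An $N\log N$ barrier for the self-organization of the one-dimensional Kohonen map with two neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadeghi proved that the one-dimensional Kohonen algorithm reaches an ordered state by some finite time $T$, with uniformly positive probability, if the sum of the learning rates diverges. We ask how large this sum must be for $N$ neurons. The neighborhood function is fixed, the stimuli distribution is diffuse with full support, and the rates are bounded away from 1. In the two-neighbor setting the exact order is $N\log N$. Below a constant multiple of this amount, ordering has probability zero, even from typical independent random initial weights. With four or more neighbors, the exact order for the same random initial weights is $N$.

**Keywords** Neural networks, Kohonen's SOM, One-dimensional self-organization, Lower bounds, Learning rate.

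## 1 Introduction

Proofs that Kohonen's algorithm self-organizes usually exhibit a finite chain of stimuli which orders the weights. This paper is about the length of the shortest such chain.

The neurons form the set $I=\{1,\dots,N\}$, and neuron $i$ has weight $X_i^n\in[0,1]$ at time $n$. The stimuli $v_1,v_2,\dots$ are independent with a common distribution $P$. We assume that $P$ is diffuse (absolutely continuous) and has support $[0,1]$. The winner $w$ is a neuron whose weight is nearest to $v_{n+1}$, and the update is

$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{|i-w|}(v_{n+1}-X_i^n),\qquad i\in I. \tag{1}$$

In the $2k$-neighbor setting, $k\ge1$, we require

$$1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0,\qquad \gamma_d=0\ \ (d>k),\qquad 0<\epsilon_n\le 1-q. \tag{2}$$

The function $\gamma$ and the number $q>0$ do not depend on $N$. The rates may depend on $N$ and need not be monotone. The organized states are the strictly monotone vectors in $(0,1)^N$. They form an absorbing set $F$, whose hitting time is denoted by $\tau_F$.

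The study of $\tau_F$ began with Kohonen [9]. For a constant rate and two neighbors, Cottrell and Fort [3] proved that $\tau_F$ is almost surely finite for uniform stimuli, and Bouton and Pagès [1] treated non-uniform stimuli. Other neighborhood functions were considered by Erwin et al. [5] and Flanagan [7]. A geometric approach is due to Budinich and Taylor [2], the influence of the neighborhood on the ordering time is examined in [6], and [4] is a survey.

Sadeghi [10, Theorem 1] dispensed with a positive lower bound on the rates. If $\sum_n\epsilon_n=\infty$ and $N\ge2k+1$, his theorem gives $T$ and $\theta>0$ such that $\tau_F\le T$ has probability greater than $\theta$ from every initial state. It gives no estimate of $T$.

The natural measure of $T$ is the *learning budget* $S_T=\epsilon_0+\dots+\epsilon_{T-1}$. A step moves at most $2k+1$ weights, so a budget of order $N$ is necessary in general. We know of no earlier superlinear lower bound that holds for every chain of stimuli. Our main results are the following, where random initial weights are independent with a common atomless law.

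1. For $k=1$ a budget of order $N\log N$ is necessary, both in the worst case and for random initial weights (Theorem 1).
2. For $k\ge2$ and random initial weights, a budget of order $N$ is necessary and sufficient for ordering to have positive probability (Theorem 3).

A quantitative version of Sadeghi's construction shows that the order in the first statement is exact (Theorem 2). Thus, for two neighbors, his divergence hypothesis can be weakened to $\sum_n\epsilon_n> CN\log N$, and only the constant can be improved further. For two neighbors and a fixed constant rate, the least $T$ in his theorem is $\Theta(N\log N)$.

Section 2 prepares the chains of stimuli used later. Section 3 contains the lower bound, Section 4 deals with wider neighborhoods, and Section 5 lists what remains open.

## 2 About the stimuli

We write

$$D:=\{x\in[0,1]^N\mid x_i\ne x_j\text{ for }i\neq j\},\qquad \Lambda_T:=\sum_{n<T}\log\frac1{1-\epsilon_n}.$$

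By (2), $S_T\le\Lambda_T\le S_T/q$.

Ties are resolved as in [10]. A ranking of the neurons is fixed. Among nearest neurons with equal weights, the highest ranked wins if the stimulus lies above them, and the lowest ranked wins if it lies below. The symbol $P_x(\tau_F\le T)$ denotes the minimum over the rankings of the probability that $\tau_F\le T$, given $X^0=x$. The only result we import is [10, Lemma 2]: *for diffuse $P$ and every $T$, this function of $x$ is lower semi-continuous on $[0,1]^N$.*

Almost surely no new tie is created. Indeed, for a given winner, the difference after one step between two previously distinct weights is an affine function of the stimulus which does not vanish identically. In particular a process started in $D$ stays there almost surely.

DEFINITION. A *path* is a finite chain of stimuli in $(0,1)$, presented at consecutive times, such that all states lie in $D$ and each stimulus has a unique nearest weight. Its *cost* is the sum of the rates it uses.

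Small changes of the stimuli in a path do not change the winners. Since $F$ is open and $P$ has full support, a path from $x$ to $F$ which starts at time 0 and costs at most $S_T$ proves that $P_x(\tau_F\le T)>0$. When constructing such a path we may alter the rates from time $T$ on, and so assume $\sum_n\epsilon_n=\infty$.

**Lemma 1.** *Let $x\in D$, and let $v\in(0,1)$ have the unique nearest weight $x_w$. If $v$ is presented at $m$ consecutive times, then $w$ wins each time and*

$$x_j\longmapsto v+\pi_{|j-w|}(x_j-v),\qquad \pi_d:=\prod_n(1-\gamma_d\epsilon_n), \tag{3}$$

*the product being over the rates used. Except for finitely many $v$, this chain is a path. If $0<\tau<1$ and $m$ is the first integer with $\pi_k\le\tau$, then $\pi_k>q\tau$ and the cost is at most $\gamma_k^{-1}\log(1/\tau)+1$.*

*Proof.* No distance to $v$ is multiplied by a smaller factor than that of the winner, which gives (3). At each time, the difference of two weights is an affine function of $v$ that is not identically zero. Before the last step we have $\tau<\pi_k\le\exp(-\gamma_k\sum\epsilon_n)$, and the last step contributes a factor at least $q$. □

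We call this chain a *$\tau$-press*. Its factors $\pi_d$ depend on its starting time but not on $v$. Since $1-\epsilon_n\ge e^{-\epsilon_n/q}$, a $\frac12$-press satisfies

$$\kappa\le\pi_0\le\dots\le\pi_k\le\tfrac12,\qquad \pi_k>\tfrac q2,\qquad \kappa:=\exp\bigl(-(\gamma_k^{-1}\log2+1)/q\bigr). \tag{4}$$

A *copy at $w$ with tolerance $\tau$* is a $\tau/2$-press which is a path, has winner $w$, and has $|v-x_w|<\tau/2$. It brings the weights of $w-k,\dots,w+k$ within $\tau$ of the old value $x_w$ and moves no other weight. Two properties will be used repeatedly.

*Order.* If $x_1<\dots<x_j$ and $w\le j$, a copy at $w$ can be made to preserve these inequalities. For $v=x_w$ this follows from (3), because $\pi_d$ is positive and non-decreasing in $d$. By continuity it holds for nearby $v$.

*Walking.* A copy at $w$ reproduces its value at $w\pm1$. Hence values held at sites more than $k$ apart can be carried to any other such sites, in the same order, with one copy per unit of distance. We first move those which go left, beginning with the leftmost, and then those which go right, beginning with the rightmost. The error is at most the sum of the tolerances.

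The next lemma is a version of [10, Lemma 4] with a count of the steps.

**Lemma 2.** *If $N\ge2k+2$, then for every initial state and ranking, $X^{2N}\in D$ with positive probability.*

*Proof.* Every class of equal weights has a member which wins with positive probability. So at most $N$ steps suffice to move all weights into $(0,1)$.

A class with several members then has two possible winners $r<s$. There is a neuron $u$ with $\gamma_{|u-r|}\ne\gamma_{|u-s|}$. If $s-r>k$, take $u=r$. Otherwise take one of $r+k+1$ and $s-k-1$ that lies in $I$. Let $u'$ be a possible winner in the class of $u$. If neither a win of $r$ nor a win of $s$ separates $u$ from $u'$, then $\gamma_{|u'-r|}\ne\gamma_{|u'-s|}$, and a win of $u'$ separates $r$ from $s$. Thus one step increases the number of classes with positive probability, and fewer than $N$ such steps are needed. □

## 3 Self-organization with two neighbors

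For $k=1$ the number of turning points of the weight sequence cannot increase, an observation which goes back to [3]. It is an instance of the variation diminishing property of totally nonnegative matrices [8]. Our method is to refine this count so that it also records the sizes of the gaps between consecutive weights.

For $x\in D$ put $g_i:=x_{i+1}-x_i$. Call a set $A\subset\{1,\dots,N-1\}$ *admissible* if the numbers $(-1)^ig_i$ alternate in sign as $i$ increases through $A$. Define

$$\Phi(x):=\max_{A\text{ admissible}}\ \sum_{i\in A}\log(1+N|g_i|).$$

For example, $x=(0.1,0.5,0.3,0.2)$ has the maximal admissible sets $\{1,3\}$ and $\{2,3\}$. In general, an admissible set contains at most one of the two gaps that meet at a turning point. Reflecting the weights or reversing the indices does not change $\Phi$.

**Lemma 3.** *Let $k=1$. If one step with rate $\epsilon$ and any stimulus takes $x\in D$ to $x'\in D$, then*

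$$\Phi(x')\ge\Phi(x)-2\lambda,\qquad\lambda:=\log\frac1{1-\epsilon}.$$

*Proof.* Let $w$ be the winner, $v$ the stimulus and $A$ a maximizing set for $x$. Only the gaps with indices $w-2,w-1,w,w+1$ can change. We treat the pair $\{w,w+1\}$, assuming $w<N$. We shall modify $A$ inside this pair so that its sequence of signs is preserved and its sum falls by at most $\lambda$.

By reflection assume $g_w>0$. Since $w$ wins, $a:=x_{w+1}-v>0$. From (1),

$$g_w'=(1-\epsilon)g_w+\epsilon(1-\gamma_1)a\ge(1-\epsilon)g_w,\qquad g'_{w+1}=g_{w+1}+\epsilon\gamma_1a.$$

Multiplying $|g|$ by $1-\epsilon$ lowers $\log(1+N|g|)$ by at most $\lambda$.

*Case 1, $g_{w+1}>0$ or $w=N-1$.* Keep $A$. The gap $g_{w+1}$, if present, grows, so only the term of index $w$ can fall.

In the remaining cases $g_{w+1}<0$. Then $(-1)^wg_w$ and $(-1)^{w+1}g_{w+1}$ have the same sign, and $A$ contains at most one of $w,w+1$.

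*Case 2, $-g_w<g_{w+1}<0$.* If $w+1\in A$, replace it by $w$. The sign is preserved, and $g'_w\ge(1-\epsilon)\max(g_w,|g_{w+1}|)$.

*Case 3, $g_{w+1}<-g_w$.* Here $x_{w+2}<x_w$. Since $w$ wins, $v>x_{w+2}$, that is, $a<|g_{w+1}|$. Therefore $g'_{w+1}\le(1-\epsilon)g_{w+1}<0$. Both gaps keep their sign and at least the fraction $1-\epsilon$ of their size, so we keep $A$.

The equality $g_{w+1}=-g_w$ is excluded by $x\in D$. The mirror argument applies to the disjoint pair $\{w-2,w-1\}$. The two modifications give an admissible set for $x'$ with total loss at most $2\lambda$. □

From now on, *random initial weights* means $x=(\xi_1,\dots,\xi_N)$, where $\xi_1,\xi_2,\dots$ are independent with a fixed atomless law $\mu$ on $[0,1]$.

**Theorem 1.** *Let $k=1$ and $x\in D$. If $P_x(\tau_F\le T)>0$, then*

$$2\Lambda_T\ \ge\sum_{i:\ g_{i-1}g_i>0}\log(1+N|g_i|)\ -\ N. \tag{5}$$

*In particular:*

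(a) *For every $c<\frac12$ and all large $N$, there is a nonempty open set of initial states for which $P_x(\tau_F\le T)=0$ whenever $\Lambda_T\le cN\log N$.*

(b) *For every $c<\frac16$, random initial weights almost surely have, for all large $N$, the property that $P_x(\tau_F\le T)=0$ whenever $\Lambda_T\le cN\log N$.*

*Proof.* The sequence $(-1)^ig_i$ changes sign exactly at the indices $i$ with $g_{i-1}g_i>0$. These indices therefore form an admissible set, and the sum in (5) is at most $\Phi(x)$. On $F$ we have $\Phi\le N\sum_i|g_i|\le N$. Applying Lemma 3 at each step gives (5).

For (a), let $L=\lceil\log N\rceil$ and let $r_i\in\{0,\dots,L-1\}$ be the remainder of $i$ modulo $L$. Take any $x\in D$ with

$$\Bigl|x_i-\frac{r_i+1/2}{L}\Bigr|<\frac1{4L}\qquad\forall\, i\in I. \tag{6}$$

All but at most $N/L$ gaps exceed $1/(2L)$. Hence the sum in (5) is at least
$$(N-2-2N/L)\log\frac N{2L}=(1-o(1))N\log N.$$

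For (b), let $p(\delta)$ be the probability that $\xi_1,\xi_2,\xi_3$ is monotone and $|\xi_3-\xi_2|>\delta$. As $\mu$ is atomless, $p(\delta)\to1/3$ when $\delta\to0$. Fix $\delta$ with $p(\delta)>2c$. Apply the strong law of large numbers to each residue class of $i$ modulo 3. Almost surely the sum in (5) is at least $(p(\delta)-o(1))N\log(N\delta)$. □

To show that the order $N\log N$ is exact we give a matching upper bound. Its last step, which extends an ordered initial segment by one neuron at a time, is taken from the proof of [10, Theorem 1].

**Theorem 2.** *Let $k\ge1$, $N\ge2k+2$ and $S_T\ge3\gamma_k^{-1}N\log(100N)+5N$. Then there is $\theta>0$ such that $P_x(\tau_F\le T)>\theta$ for all $x\in[0,1]^N$.*

*Proof.* By lower semi-continuity and compactness, positivity at each $x$ suffices. Put $\tau=1/(50N)$. By Lemmas 1 and 2 it is enough to take any $x\in D$ to $F$ with at most $3N$ presses, each a $\tau/2$-press. All copies below have tolerance $\tau$.

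We first arrange that the weights have range at least $1/4$. If they do not, one endpoint of $[0,1]$ is farther than $3/8$ from all of them. A press near this endpoint brings the winner within $\tau$ of it and leaves some neuron unmoved.

Join two sites if their distance exceeds $k$. Every site is joined to $1$ or to $N$, and these two are joined to each other. So there are sites $r$ and $s>r+k$ whose weights $a$ and $b$ differ by at least $1/12$. By reflection assume $a<b$. Copy at $r,r-1,\dots,2$, then at $s,s+1,\dots,N$, and then at $s-1,\dots,k+2$. Now $x_1\le a+N\tau$, and $x_l\ge b-N\tau$ for all $l\ge2$.

For $j=2,\dots,N$ we maintain, before stage $j$,

$$x_1<\dots<x_{j-1}\le a+(N+j-2)\tau,\qquad x_l\ge b-(N+j-2)\tau\quad(l\ge j).$$

Since $4N\tau<1/12$, this implies $x_{j-1}<x_j$. Copy at $\max(1,j-k)$, preserving the order of the first $j$ weights. If $j>k$, no later weight moves. If $j\le k$, restore the later weights by a copy at the unmoved site $j+k+1$. In both cases the inequalities hold for $j+1$.

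After stage $N$ the state lies in $F$. The number of presses is at most $1+(r-1)+(N-k-1)+(N+k-2)\le3N$. □

**Remark 1.** Theorem 2 covers summable schedules with a large enough sum. Theorem 1 shows that for $k=1$, $c<1/6$ and large $N$, a schedule with $\sum_n\epsilon_n\le qcN\log N$ almost surely never orders typical random initial weights. Independence of the stimuli plays no role in this bound, since (5) holds for every path to $F$.

## 4 Self-organization with more than two neighbors

Throughout this section $k\ge2$. Turning points can now be created. For example, with $k=2$, $\gamma_1=\gamma_2=1$ and $\epsilon=1/2$, the stimulus $0.1$ gives

$$(0.1,\ 0.9,\ 0.7,\ 0.6,\ 0.3)\longmapsto(0.1,\ 0.5,\ 0.4,\ 0.6,\ 0.3).$$

We use this effect to keep a small zigzag alive in a window that travels along the net. At each position the window deposits one weight in an arbitrarily short prescribed interval, at a cost independent of the length of that interval. Lemmas 4 and 5 show how to write patterns in the window, Lemma 6 deposits one weight, and Lemma 7 repeats this along the net.

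Fix an interval $[h-\eta,h+\eta]\subset[0,1]$. In Lemmas 4–7, weights, stimuli and tolerances are expressed in the coordinate $y=(x-h)/\eta$. The letter $C$ denotes constants depending only on $\gamma$ and $q$, unless stated otherwise. Put

$$M:=150k,\qquad\beta:=\frac1{10}\Bigl(\frac{\kappa^2}{64}\Bigr)^4,\qquad\rho:=\frac{q\beta}{80}.$$

DEFINITION. A *window* is a set $W=\{i,\dots,i+M\}\subset I$.

- A word $(a_1,\dots,a_r)$ of real *letters* is *stored* in $W$ if its letters are, in this order, the weights at sites of $\{i+k,\dots,i+M-k\}$ which are more than $k$ apart. Any letter of a stored word may be forgotten.
- A *layout* of the word is a configuration on $W$ equal to $a_1,\dots,a_r$ on consecutive nonempty intervals partitioning $W$. Each interval except the last has at most $4k$ sites.
- A *zigzag* is a word of three letters with alternating signs and moduli at least $1/10$.

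We first work with two *ideal moves*, in which the winner $w$ is chosen freely in $\{i+k,\dots,i+M-k\}$. An exact copy gives the value $y_w$ to all sites within distance $k$ of $w$. A *pull* applies (3) with $v=y_w$ and with factors satisfying (4), over which we have no other control. Neither move changes anything outside $W$.

**Lemma 4.** *Suppose a word of at most 25 letters is stored in $W$. Each of the following can be achieved with at most $C$ ideal moves.*

(i) *Produce any given layout of the word.*

(ii) *Insert between consecutive letters $a,b$ a letter $a+\pi(b-a)$, for some $\pi\in[q/2,1/2]$.*

(iii) *Replace consecutive letters $a,b,c$ by $a,b',c',c$. Here $b'$ is a convex combination of $a,b,c$ in which $b$ has coefficient at least $\kappa^2$, and $c'$ is a convex combination of $a,c$ in which $a$ has coefficient at least $1/4$.*

*Proof.* (i) Walk the letters to the sites $p_l=i+M-k-(r-l)(k+1)$, all of which are at least $i+113k$. Let $s_l\le i+96k$ be the first site of the $l$-th interval of the layout. For $l=1,\dots,r$ in turn, copy at $p_l,p_l-1,\dots,s_l+k$. This writes $a_l$ on $\{s_l,\dots,p_l+k\}$. It touches neither the earlier intervals nor the sites of the later letters.

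(ii) Produce the layout in which all intervals but the last have $4k$ sites. Pull at the last site $j$ carrying $a$. The new letter is at $j+k$, and each old letter remains at the $(2k+1)$-th site of its interval.

(iii) Use the same layout, except that $b$ occupies a single site $j+1$. Pull at $j$, with factors $\pi_d$. Because $k\ge2$, the site $j+k$ carried $c$, and it now carries $c_1=(1-\pi_k)a+\pi_kc$. Next pull at $j+k$, with factors $\pi'_d$. The sites $j+1$ and $j+2k$ now carry

$$b'=\pi'_{k-1}\bigl(\pi_1b+(1-\pi_1)a\bigr)+(1-\pi'_{k-1})c_1,\qquad c'=(1-\pi'_k)c_1+\pi'_kc.$$

The bounds on the coefficients follow from (4). These two sites are $2k-1>k$ apart. The letter $c$ is still present at $j+3k+1$, and the other letters are found as in (ii). □

**Lemma 5.** *Let the state be in $D$. Suppose a zigzag with moduli at most $K$ is stored in $W$, where $2\le K\le1/\eta$. For every layout of a ten-letter word with letters in $[-\beta,\beta]$, there is a path which moves only the weights of $W$, leaves each of them within $\rho$ of the layout, and costs at most $C\log K\,\log(1/\eta)$.*

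*Proof.* We begin with ideal moves. Let $t$ lie between two consecutive letters. Apply Lemma 4(ii) repeatedly to the pair enclosing $t$, forgetting the inserted letters that no longer belong to this pair. The length of the enclosing interval is multiplied each time by at most $1-q/2$. Thus $C\log K$ moves insert a letter within any prescribed constant distance of $t$, using at most three extra letters at a time.

Suppose that a stored word of between three and nine letters alternates in sign, with moduli at least $\alpha$, where $\beta\le\alpha\le1/10$. Take consecutive letters $a_0,b,d$. By symmetry assume that their signs are $+,-,+$. Insert

$$a\in[\kappa^2\alpha/4,\ \kappa^2\alpha/2]\ \text{ before }b,\qquad c\in[-a/8,\ -a/16]\ \text{ after }b.$$

Lemma 4(iii), applied to $a,b,c$, gives

$$b'\le-\kappa^2\alpha+a\le-\kappa^2\alpha/2,\qquad c'\ge a/4-|c|\ge a/8.$$

Forget $a$. The three original letters have become $a_0,b',c',c,d$. So the word has gained two letters, it still alternates, and its moduli are at least $\kappa^2\alpha/64$.

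Four such rounds turn the zigzag into an alternating word of eleven letters with moduli at least $\beta$. Between its $l$-th and $(l+1)$-th letters, insert a letter within $\rho/2$ of the $l$-th desired letter. Forget the eleven old letters and apply Lemma 4(i). No word has had more than 25 letters. Whatever the factors of the pulls, the number of moves is bounded by a number $R\le C\log K$.

Now put $\tau=\rho/(2R)$. Realize each exact copy by a copy with tolerance $\tau$. Realize each pull by a $\frac12$-press with the same winner and a stimulus within $\tau$ of its weight. Run the ideal procedure alongside, from the same initial values and with the factors of the actual presses. Ideal moves form convex combinations, so the largest difference between actual and ideal weights grows by at most $\tau$ per move. It ends at most $\rho/2$. By Lemma 1 each move costs at most $C\log(R/\eta)\le C\log(1/\eta)$. □

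**Lemma 6.** *In addition to the assumptions of Lemma 5, suppose that every weight outside $W$ satisfies $|y|\le\rho$ or $|y|\ge1$. Let $J\subset(0,\rho)$ be any nonempty open interval. There is a path of cost at most $C\log K\,\log(1/\eta)$ which moves only the weights of $W$, ends with $y_i\in J$, and leaves a zigzag with moduli at most $1/2$ at the sites $i+4k$, $i+7k$, $i+10k$.*

*Proof.* By Lemma 5 we can come within $\rho$ of the configuration

$$y_i=-\beta/4,\qquad y_{i+k}=10\rho,\qquad y_{i+4k}=\beta,\qquad y_{i+7k}=-\beta,\qquad y_{i+10k}=\beta/2,$$

with zeros elsewhere in $W$. This is a layout of ten letters.

Perform three $\rho/2$-presses, with stimuli within $\rho/2$ of $1/3$, $-1/3$ and $1/9$, in this order. The largest and smallest weights in $(-1,1)$ are those of $i+4k$ and $i+7k$, so these are the first two winners. Their neighborhoods end within $\rho$ of $1/3$ and $-1/3$. The third stimulus is then within $1/9$ of the weight of $i+10k$, which is the largest weight below it. All larger weights are more than $1/9$ away, so $i+10k$ wins. The three neighborhoods are disjoint and avoid $\{i,\dots,i+2k\}$. We obtain the required zigzag.

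It remains to place $y_i$. Let $\pi\in[q/2,1/2]$ be the factor $\pi_k$ of a $\frac12$-press starting now. For $s\in J$ put

$$v:=\frac{s-\pi y_i}{1-\pi}.$$

Since $|y_i+\beta/4|\le\rho$ and $q\beta/8=10\rho$, we have $9\rho\le v<\beta$. The weight of $i+k$ lies in $[9\rho,11\rho]$, while every other weight is at most $\rho$ or at least $1/10$. Hence $i+k$ is the unique winner for $v$. The $\frac12$-press with this stimulus moves only the neurons $i,\dots,i+2k$, and by (3) it takes $y_i$ exactly to $s$. It is a path for all but finitely many $s\in J$. □

**Lemma 7.** *Let $N\ge2M$ and let the state be in $D$. Suppose that a zigzag is stored in some window and that all weights outside this window satisfy $|y|\ge1$. Then there is a path to $F$ of cost at most $C\bigl(N+\log(1/\eta)\bigr)\log(1/\eta)$.*

*Proof.* After an application of Lemma 6, its assumptions hold with $K=2$ for the window shifted one site to the right. The mirror image of the lemma shifts the window to the left. Use the mirror image until the window begins at site 1.

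Then apply Lemma 6 for $i=1,\dots,N-M-1$, taking $J=(y_{i-1},\rho)$ with $y_0:=0$. We obtain

$$0<y_1<\dots<y_{N-M-1}<\rho,$$

and a zigzag is stored in the last window.

Spread one of its positive letters over this window, as in Lemma 4(i), with total error below $1/20$. For $j=N-M,\dots,N$ in turn, copy at $j-k$ with tolerance $1/(100(M+1))$. Before each copy,

$$y_1<\dots<y_{j-1}<\rho+\tfrac1{100}<\tfrac1{20}<y_j.$$

The copy preserves the order of the first $j$ weights and moves no later weight. It leaves $y_j$ at most one tolerance above the old $y_{j-1}$. So the final state lies in $F$.

Lemma 6 has been used at most $2N$ times, the first time with $K=1/\eta$ and afterwards with $K=2$. The remaining copies cost at most $C\log(1/\eta)$. □

**Theorem 3.** *Let $k\ge2$. There are $c,C>0$, depending only on $\gamma$, $q$ and $\mu$, such that random initial weights almost surely satisfy, for all large $N$,*

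$$S_T\le cN\ \Rightarrow\ P_x(\tau_F\le T)=0,\qquad\quad S_T\ge CN\ \Rightarrow\ P_x(\tau_F\le T)>0.$$

*Proof.* Almost surely $x\in D$. Choose $\delta>0$ such that the event $\xi_2>\max(\xi_1,\xi_3)+\delta$ has probability $p>0$. For large $N$, at least $pN/4$ disjoint consecutive triples are peaks of this kind. Each needs a total displacement of at least $\delta$ to become monotone. Step $n$ causes a total displacement of at most $(2k+1)\epsilon_n$. This proves the first implication.

For the second, choose $h$ and $\eta$ so that $\mu$ gives positive mass to both $\{y<-3\}$ and $\{y>3\}$. Divide $I$ into consecutive cells of $2k+1$ sites and a shorter remainder. Call a cell good if its central weight has $|y|>3$. Cut $I$ immediately before every good cell except the first. Each resulting block $B$ contains exactly one good cell.

Starting at the center of that cell, copy successively to the right up to $\max B-k$, and then to the left of the center down to $\min B+k$. Use tolerance $1/|B|$ in the coordinate $y$. Only the weights of $B$ move, and all end within 1 of the original central weight. The cost is at most $C|B|\log|B|\le C|B|^2$. The distances between good cells are independent geometric variables. By the strong law of large numbers, the total cost over all blocks is at most $CN$ for large $N$.

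Now every weight has $|y|>2$. Almost surely the infinite sequence $(\xi_i)$ has three good cells of alternating signs, at positions not depending on $N$. Walk their central values into the first window, with total error below 1 and at a cost bounded independently of $N$. Lemma 7 completes the proof, since $\eta$ is a constant. □

A saving over $N\log N$ does not require randomness. One sufficiently narrow and high peak is enough.

**Theorem 4.** *Let $k\ge2$, let $N$ be sufficiently large, and let $x\in D$. Suppose there are sites $p_1<p_2<p_3$, more than $k$ apart, with $p_3-p_1\le N/\log N$. Suppose that $x_{p_2}$ lies above both $x_{p_1}$ and $x_{p_3}$, or below both, by at least $\delta\ge1/N$. Then $P_x(\tau_F\le T)>0$ whenever*

$$S_T\ge CN\log(\delta^{-1}\log N).$$

*Proof.* Walk the three values into a nearby window $W=\{i,\dots,i+M\}$. Produce their layout in which the first two intervals have $4k$ sites. With tolerance $N^{-3}$ in the original coordinate, this takes at most $CN/\log N$ copies, costs at most $CN$, and has error below $\delta/4$.

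Take an interval of length $\delta$ separating the middle value from the other two. Its middle half contains no weight of $W$. Divide this half into $\lceil\log N\rceil$ equal open intervals. One of them contains at most $N/\log N$ weights. Write it as $(h-2\eta,h+2\eta)$, so that $\eta=\delta/(8\lceil\log N\rceil)$, and mark the sites of these weights.

As long as a marked site exists, copy at an unmarked site adjacent to a marked one, with tolerance $\eta/N$, and unmark all sites reached by the copy. At most $N/\log N$ copies are made, at total cost at most $CN$. After $m$ copies every unmarked weight has $|y|\ge2-m/N$, so in the end all weights have $|y|\ge1$.

The winners of these copies lie outside $W$ or at its ends. The sites $i+2k$, $i+6k$, $i+10k$ are therefore unmoved, and they store a zigzag. Apply Lemma 7. □

**Remark 2.** For large $N$ the states (6) satisfy the assumptions of Theorem 4 with $\delta=1/2$. They need a budget of order $N\log N$ with two neighbors, whereas $O(N\log\log N)$ suffices with four.

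**Remark 3.** For $\epsilon_n=a/(n+1)$ with fixed $0<a<1$, we have $S_T=a\log T+O(1)$. From random initial weights, the first time at which ordering has positive probability is then $N^{\Theta(N)}$ for $k=1$ and $e^{\Theta(N)}$ for $k\ge2$.

## 5 Conclusion

In the two-neighbor setting, the time and the total learning rate in Sadeghi's theorem are now determined, through the budget $S_T$, up to a constant factor. The obstruction is the function $\Phi$, which no stimulus can lower quickly. Wider neighborhoods can create turning points, and for random initial weights this removes the logarithm.

Two questions remain. First, for $k\ge2$ we only know that the budget needed for the worst initial state lies between the orders $N$ and $N\log N$. Second, for $k=1$ and small rates, our bounds leave the worst-case leading constant between $1/2$ and $3/\gamma_1$. Our upper bounds concern the time at which ordering becomes possible. They do not estimate $\theta$ or the typical ordering time under random stimuli.

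## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D$ | States with distinct weights |
| $F$, $\tau_F$ | Organized states and their hitting time |
| $g_i$ | The gap $x_{i+1}-x_i$ |
| $k$, $\gamma_d$ | Width and values of the neighborhood function |
| $P$, $\mu$ | Laws of the stimuli and of the random initial weights |
| $q$ | Lower bound for $1-\epsilon_n$ |
| $S_T$, $\Lambda_T$ | Sums of $\epsilon_n$ and of $-\log(1-\epsilon_n)$ over $n<T$ |
| $W$ | Window of $M+1$ consecutive neurons |
| $\pi_d$ | Contraction factor of a press at distance $d$ |
| $\Phi$ | Largest logarithmic gap sum over admissible sets |
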